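# The Privacy Cost of Accelerating Gradient Descent with Step Size and Noise Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast differentially private gradient descent can be made by choosing its step sizes and noise variances in advance. Consider convex, $M$-smooth, $L$-Lipschitz losses, an initial distance $R\le L/M$ and a target excess risk $\alpha$ for the last iterate, and put $K=MR^2/\alpha$. Without noise, long steps reduce the number of iterations from order $K$ to order $K^{0.787}$.

We show that this acceleration has an unavoidable privacy cost when the whole trajectory is private. For large $K$ and dimension at least $K^8$, every schedule with at most $K^{1-\gamma}$ iterations needs $K^{\Omega(\gamma^4)}$ times the optimal privacy budget. A factor $O(K^{19\gamma})$ suffices for all $\gamma\le0.213$. At the optimal order of the budget, the iteration complexity is exactly $\Theta(K)$.

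## 1 Introduction

Training a model privately consumes two resources, passes over the data and privacy budget. In noisy gradient descent, both are governed by the schedules for the step size and the noise variance. It is natural to ask whether *one pair of schedules can be optimal for both*.

Fay et al. (2023) derive such schedules by minimizing, at each step, the privacy spent per unit of guaranteed descent. On smooth convex losses their schedule keeps the $O(1/T)$ rate of noise-free gradient descent with a constant step. Its privacy-utility trade-off is suboptimal, and they suggest that gradient descent itself may be responsible.

Constant steps are not the best noise-free benchmark, however. The silver step sizes of Altschuler & Parrilo (2025) attain $O(T^{-1.271})$ with the same algorithm. Their occasional long steps amplify noise, but a schedule is free to lower the noise wherever it does harm. We show that no choice of steps and noise levels removes the cost.

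Let $K=MR^2/\alpha$, and let $\rho_*$ be the optimal order of the privacy budget for excess risk $\alpha$. All results concern predetermined schedules, the risk of the last iterate and the privacy of the whole trajectory. The lower bounds assume $L\ge MR$, large $K$ and dimension $d\ge K^8$. We prove three results:

1. Every polynomial speed-up costs a polynomial factor in privacy. If $T\le K^{1-\gamma}$, then $\rho\ge K^{c\gamma^4}\rho_*$.
2. No unbounded speed-up is free. If $T\le K$, then $\rho\ge c\,(1+\log(K/T))\,\rho_*$.
3. Explicit schedules attain $T=O(K^{1-\gamma})$ and $\rho=O(K^{19\gamma}\rho_*)$ for all $\gamma$ from zero up to the silver rate.

| | Iterations | $\rho/\rho_*$ |
|---|---|---|
| Fay et al. (2023) | $O(K)$ | $O(K)$ |
| Proposition 3 | $O(K^{1-\gamma})$ | $O(K^{19\gamma})$ |
| Every schedule (Proposition 1) | $\le K^{1-\gamma}$ | $\ge K^{c\gamma^4}$ |
| Every schedule (Proposition 2) | $T\le K$ | $\ge c(1+\log(K/T))$ |
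| Momentum (Lan, 2012) | $O(\sqrt K)$ | $O(1)$ |

Table 1: Iterations and privacy budget for excess risk $\alpha$, under the assumptions above.

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 cover open questions and related work. The proofs are in Appendix A.

## 2 Background

**Convex optimization** We minimize an empirical risk $F(\theta)=\frac1N\sum_n f(\theta;x_n)$ over $\mathbb R^d$ by

$$\theta_{t+1}=\theta_t-\eta_t(\nabla F(\theta_t)+\zeta_t),\qquad \zeta_t\sim\mathcal N(0,\sigma_t^2I),\qquad 0\le t<T, \tag{1}$$

with independent noise. A *schedule* is a deterministic sequence of positive pairs $(\eta_t,\sigma_t)$. It may depend on $d,N,M,L,R$ and $\alpha$. The step sizes have no upper limit.

**Definition 1** (Accuracy). *A schedule is $\alpha$-accurate if $\mathbb E[F(\theta_T)-F^*]\le\alpha$ for every convex, $M$-smooth, $L$-Lipschitz $F$ and every $\theta_0$ within distance $R$ of a minimizer.*

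Every such $F$ is an empirical risk, since all records may have the loss $F$.

**Differential privacy** If each loss is $L$-Lipschitz, the trajectory of (1) satisfies $\rho$-zero-concentrated differential privacy (Bun & Steinke, 2016) under replacement of one record, where

$$\rho=\frac{2L^2}{N^2}\sum_t\frac1{\sigma_t^2}.\tag{2}$$

This is the accounting used by Fay et al. It is exact for the trajectory, as two opposite linear losses show. We compare $\rho$ with

$$\rho_*=\frac{L^2R^2d}{N^2\alpha^2}.$$

At this budget, the optimal rate $LR\sqrt{d/(\rho N^2)}$ for convex Lipschitz losses (Bassily et al., 2014) equals $\alpha$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Trading Iterations for Privacy

### 3.1 Main Idea

An accurate schedule has $M\sum_t\eta_t=\Omega(K)$, so a fast one must take long steps. Suppose that an error is made before a step of length $\eta$, and that the steps in between have total length $U\ll\eta$. In a direction of curvature about $1/U$, the error survives until the long step, which multiplies it by about $\eta/U$.

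Each dyadic scale of $U$ therefore requires its own share of the privacy budget. This accounts for a logarithmic cost. To save iterations, the schedule must also use long steps within these windows, and those steps have windows of their own. The cost then compounds.

The difficulty is to realize many amplifications with one function. Isotropic noise is shared among all directions, so giving each amplification its own subspace would dilute it. We build a convex function whose coordinates can be reused. One large block converts the *norm* of the noise into the displacement of a scalar. Each scalar passes its overshoots to the next, and squared overshoots add up. A final slow coordinate retains the accumulated error until time $T$.

### 3.2 Lower bounds

**Proposition 1** (Polynomial cost of acceleration). *There is an absolute constant $c>0$ such that the following holds for every $\gamma\in(0,1)$ and every $K\ge K_0(\gamma)$. If $L\ge MR$ and $d\ge K^8$, then every $\alpha$-accurate schedule with $T\le K^{1-\gamma}$ has*

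$$\rho\ge K^{c\gamma^4}\rho_*.$$

The next bound also covers small speed-ups.

**Proposition 2** (No free acceleration). *There are absolute constants $c,K_0>0$ such that, if $K\ge K_0$, $L\ge MR$ and $d\ge K^8$, every $\alpha$-accurate schedule with $T\le K$ has*

$$\rho\ge c\,\bigl(1+\log(K/T)\bigr)\,\rho_*.$$

### 3.3 Upper bound

Let $\gamma_0=1-\log 2/\log(1+\sqrt2)\approx0.2136$. Noise-free silver steps use order $K^{1-\gamma_0}$ iterations.

**Proposition 3** (Polynomial cost suffices). *For every $d\ge1$, $K\ge3$ and $\gamma\in[0,\gamma_0]$, there is an $\alpha$-accurate schedule with*

$$T\le CK^{1-\gamma},\qquad \rho\le CK^{19\gamma}\rho_*.$$

Under the assumptions of Section 3.2, these results have three consequences.

- The factor $K$ in the privacy budget of Fay et al. can be removed within gradient descent. This is the case $\gamma=0$, which needs only standard last-iterate techniques.
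- Once that factor is removed, their iteration count is optimal. For a sufficiently large constant $C$, the least number of iterations at budget $C\rho_*$ is $\Theta(K)$.
- Momentum avoids the trade-off. The method of Lan (2012) has error $O(MR^2/T^2+R\sigma\sqrt{d/T})$, so $O(\sqrt K)$ iterations and budget $O(\rho_*)$ suffice.

## 4 Discussion and Future Work

The exponent of the privacy overhead lies between $c\gamma^4$ and $19\gamma$. We have not determined it, and we have not optimized the constants or the dimension requirement.

The lower bounds do not cover averaged outputs, data-dependent schedules or guarantees for a hidden trajectory. Extending them in these directions, or to strongly convex losses, remains open.

The results also apply outside privacy. If the noise in (1) comes from averaging a batch of Gaussian stochastic gradients, then $\sum_t\sigma_t^{-2}$ is proportional to the number of samples. Under the same assumptions, no batch size schedule lets long steps accelerate at the optimal sample complexity.

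## 5 Related Work

**Noise schedules** Lee & Kifer (2018) adapt the noise to observed progress. Hong et al. (2022) optimize it for a fixed step size under the Polyak–Łojasiewicz condition. Like Fay et al. (2023), they design particular schedules. Menart & Nikolov (2025) prove lower bounds on the gradient complexity of private optimizers, which do not distinguish gradient descent from momentum.

**Long steps without noise** Acceleration by step sizes was developed by Altschuler & Parrilo (2025), Grimmer et al. (2024) and Zhang & Jiang (2024). Lower bounds by Ma & Chen (2026), Jung et al. (2026), Ye & Liu (2026) and Jeong & Hong (2026) culminate in the optimality of the silver rate.

We borrow from Ma & Chen and from Jung et al. the idea of following a chain of long steps whose gain is a product of step-to-gap ratios. Their functions realize one chain, started from the initial error. Our Lemma 4 realizes a sum over many chains, all driven by the same isotropic noise.

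**Long steps with noise** Agarwal et al. (2021) study the stability of Chebyshev steps on quadratics. Vernimmen & Glineur (2025) examine long steps with inexact gradients numerically, and Bai et al. (2025) design stochastic two-step schedules. The closest work is the preprint *The Sample Cost of Long Gradient Steps* (arXiv:2612.50733). It allocates batches to a prescribed schedule of rate $T^{-p}$ and obtains budgets of order $T^{2p}$. As far as we can tell, its noise analysis is for quadratic objectives. Proposition 1 excludes budgets of that order, for every $p>1$, for deterministic schedules on general smooth convex losses in high dimension.

## A Proofs

In A.1–A.7 the schedule is $\alpha$-accurate, $L\ge MR$, $T\le K$, $d\ge K^8$ and $K$ is large. Write $x_\pm=\max(\pm x,0)$. Let $h(x)=x_+^2/2$ for $x\le1$ and $h(x)=x-1/2$ for $x\ge1$.

Our functions are obtained by minimizing a jointly convex expression over an auxiliary variable in a compact convex set. The result is convex. If the expression is 2-smooth for each fixed value of that variable, then so is the result, and its gradient is found by freezing the variable at a minimizer. This holds because the frozen expression is a smooth upper bound that touches the result at the given point.

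### A.1 Normalization

Let $\Sigma=\sum_t\eta_t$ and $g=4\alpha/R$. Apply accuracy to $F(\theta)=(g^2/M)\,h(M\theta^{(1)}/g)$, started with first coordinate $R$. We have $F(\theta)\ge g\theta^{(1)}-g^2/(2M)$ and $\mathbb E\theta_T^{(1)}\ge R-g\Sigma$. Hence $\alpha\ge4\alpha-16\alpha^2\Sigma/R^2-8\alpha/K$, which gives $\Sigma\ge R^2/(8\alpha)$.

Put

$$c_0=10^{-5},\qquad S=K/4000,\qquad R_0^2=\alpha\Sigma/c_0,\qquad r=R/R_0<1.$$

If $\tilde F$ is 2-smooth and 4-Lipschitz, the bound on $\Sigma$ shows that $(SR_0^2/\Sigma)\tilde F(\theta/R_0)$ is $M$-smooth and $MR$-Lipschitz. We therefore measure length in units of $R_0$ and multiply the steps by $S/\Sigma$. In these units

$$\theta_{t+1}=\theta_t-\eta_t\nabla F(\theta_t)-\xi_t,\qquad \sum_t\eta_t=S,\qquad \xi_t\sim\mathcal N(0,e_t^2I/d).$$

The expected excess risk is at most $c_0/S$ for every convex, 2-smooth, 4-Lipschitz $F$ with initial distance at most $r$. Equation (2) becomes

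$$\frac{\rho}{\rho_*}=\frac{2c_0^2B}{r^2S^2},\qquad B=\sum_{t=0}^{T-1}\frac{\eta_t^2}{e_t^2}.\tag{3}$$

Write $\tau_b=\sum_{i<b}\eta_i$ and $\Delta(t,b)=\sum_{t<i<b}\eta_i$. We treat the initial error as the noise of an index $-1$ by setting $e_{-1}=r$.

Fix such an $F$. Call a run *typical* if it has the following properties.

- **(T1)** $F(\theta_T)-F^*\le10c_0/S$.
- **(T2)** On each of at most two prescribed blocks of at least $0.9d$ coordinates, with norms restricted to the block, every $t$ satisfies
$$\|\theta_{t+1}\|^2\ge\Bigl(1-\frac1{8T}\Bigr)\Bigl(\|\theta_t-\eta_t\nabla F(\theta_t)\|^2+\frac{e_t^2}2\Bigr).$$
- **(T3)** On at most $2\log_2S$ prescribed coordinates, the absolute values of all noise entries sum to at most $\delta=S^{-3}$.

Typical runs exist. By Markov's inequality, (T1) has probability at least $0.9$. Property (T2) holds if each $\xi_t$ has squared norm at least $e_t^2/2$ on the block, and absolute cosine at most $1/(8T)$ with the vector it perturbs. By Chebyshev's inequality, this fails with probability $O(T^3/d)$.

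For (T3), first apply (T1) and (T2) to $h(\|\theta\|)/(2S)$, started at zero. Its gradient is $\mu\theta$ with $\mu\in[0,1/(2S)]$, so $\frac7{64}\sum_{t\ge0}e_t^2\le\|\theta_T\|^2\le1/2500$. With Cauchy–Schwarz, this gives

$$\sum_{t\ge0}e_t^2\le1,\qquad B\ge S^2.\tag{4}$$

The sum in (T3) therefore has expectation at most $2\log_2S\sqrt{T/d}=o(\delta)$.

### A.2 Lemma 1

Accuracy of the last iterate controls an entire trajectory.

**Lemma 1.** *Let $\Phi:\mathbb R^{d-1}\to\mathbb R$ be convex and 2-smooth, with*

$$\Phi(0)=0,\qquad \Phi(w)\ge\frac{\|w\|^2}{2S},\qquad \langle\nabla\Phi(w),w\rangle\ge\tfrac32\Phi(w).$$

*Let $\|w_0\|=r$. There is a test function on $\mathbb R^d$ such that, on its typical runs, the first $d-1$ coordinates satisfy*

$$w_{t+1}=w_t-\eta_tg_t-\xi_t,\qquad g_t=\nabla\Phi(w_t/a_t),\qquad a_t\in[1,2],$$

$$\|w_t\|\le1,\qquad\sum_t\eta_t^2\|g_t\|^2\le1,\qquad\sum_t\eta_t\Phi(w_t/a_t)\le1.\tag{5}$$

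*Proof.* Let $\bar\Phi$ be the infimal convolution of $\Phi$ with $3\|\cdot\|$. It is convex, 2-smooth and 3-Lipschitz. It agrees with $\Phi$ in value and gradient wherever either gradient has norm below 3. Define

$$F(w,\chi)=\min_{1\le a\le2}\bigl[a\bar\Phi(w/a)+h(a-1-\chi)\bigr]+\frac{h(\chi)}{2S}.$$

This function is convex, 2-smooth and 4-Lipschitz, with minimum zero at the origin. Start at $(w_0,0)$, and include the block $w$ in (T2) and the coordinate $\chi$ in (T3).

Since $\bar\Phi(w)\ge h(\|w\|)/S$, we have $F\ge(h(\|w\|)+h(\chi))/(2S)$. Thus (T1) gives $\|w_T\|\le0.02$ and $\chi_T\le0.02$.

Let $a_t$ be a minimizer at time $t$, and put $g_t=\nabla\bar\Phi(w_t/a_t)$ and $p_t=h'(a_t-1-\chi_t)\ge0$. Up to noise, $\chi_{t+1}=(1-\mu_t)\chi_t+\eta_tp_t$, where $\mu_t\ge0$ and $\sum_t\mu_t\le1/2$. Consequently

$$\sum_t\eta_tp_t\le0.05,\qquad\chi_t\le0.06\quad\text{for all }t.$$

Let $\Omega=\max(1,\max_t\|w_t\|)$. We claim that $0\le\langle g_t,w_t\rangle\le6\Omega p_t$. Nonnegativity follows from convexity. If $p_t\ge1/2$, the upper bound follows from $\|g_t\|\le3$.

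If $p_t<1/2$, then $a_t<2$. Optimality of $a_t$ gives

$$p_t\ge\langle g_t,w_t/a_t\rangle-\bar\Phi(w_t/a_t).$$

The right side is the convex conjugate $\bar\Phi^*(g_t)$. It is at least $\|g_t\|^2/4$, because $\bar\Phi(w)\le\|w\|^2$. So $\|g_t\|<3$, and $\bar\Phi$ agrees with $\Phi$ at this point. The last hypothesis on $\Phi$ now gives $p_t\ge\frac13\langle g_t,w_t/a_t\rangle$, which proves the claim.

Unrolling (T2) from any time $s$ yields

$$\frac78\Bigl(\|w_s\|^2+\sum_{t\ge s}\eta_t^2\|g_t\|^2\Bigr)\le\|w_T\|^2+2\sum_t\eta_t\langle g_t,w_t\rangle\le0.61\,\Omega.$$

This forces $\Omega=1$ and proves the first two bounds in (5). It follows that $\|\nabla\Phi(w_t/a_t)\|\le2$, so $\bar\Phi$ agrees with $\Phi$ along the run. Finally, $\Phi(w_t/a_t)\le\langle g_t,w_t\rangle\le6p_t$ gives the third bound. $\square$

### A.3 Lemma 2

The next lemma concerns only the step lengths. Fix an integer $J\ge1$. Declare some steps $b$ *open*, and give each a *reach* $0<\omega_b\le\min(\eta_b/32,\tau_b)$.

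A *link* is a pair $0\le t<b$ with $b$ open and $\Delta(t,b)<\omega_b$. Its *scale* $U(t,b)$ is the power of two in $[2m,4m)$, where $m=\max(\Delta(t,b),2^{-J}\omega_b)$. Thus $2\Delta(t,b)\le U(t,b)\le\eta_b/8$. Its *weight* is

$$W(t,b)=\frac{\eta_b}{U(t,b)}\min\Bigl(1,\frac{U(t,b)}{\eta_t}\Bigr)^{1/3}.$$

Set $W=0$ on all other pairs.

**Lemma 2.** *For every nonnegative function $G$ on the steps,*

$$\sum_t\eta_t\max_bW(t,b)G(b)\ge\frac J{640}\sum_{b\text{ open}}\eta_bG(b).$$

*Proof.* Fix $t$. If $b'<b$ are both targets of links from $t$, then $\eta_b>32\Delta(t,b)\ge32\eta_{b'}$. Let $\iota(t,b)$ count the targets $b'<b$ with $\eta_{b'}\ge\eta_t$, and put

$$\pi(t,b)=2^{-\iota(t,b)}\min(1,\eta_b/\eta_t)^{1/3}.$$

Summing separately over targets shorter than $\eta_t$ and over the others gives $\sum_b\pi(t,b)\le4$. The maximum in the lemma is therefore at least $\frac14\sum_b\pi(t,b)W(t,b)G(b)$. It suffices to show that each open $b$ satisfies

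$$\sum_t\frac{\eta_t}{\eta_b}\pi(t,b)W(t,b)\ge\frac J{160}.\tag{6}$$

With $x=\eta_t/U(t,b)$, the term for a link $(t,b)$ is at least $2^{-\iota(t,b)}\min(x,x^{1/3})$.

For $u\in(2^{-J}\omega_b,\omega_b)$, let $t(u)$ be the step with $\tau_b-u\in[\tau_t,\tau_{t+1})$. Then $(t(u),b)$ is a link. The set $\{u:t(u)=t\}$ lies in $[m,m+\eta_t]$, so its $du/u$ measure is at most $\ln(1+4x)\le5\min(x,x^{1/3})$. Hence the left side of (6) is at least

$$\frac15\int_{2^{-J}\omega_b}^{\omega_b}2^{-\iota(t(u),b)}\,\frac{du}u.$$

Consider one of the $J$ dyadic intervals $(v/2,v)$. If $b'$ is counted at some $u$ in it, then $\tau_b-u\in[\tau_{b'}-2\eta_{b'},\tau_{b'}]$. All such steps $b'$ lie inside $[\tau_b-v,\tau_b]$, so their lengths sum to at most $v$. The mean of $\iota(t(u),b)$ on $(v/2,v)$ is thus at most 4. By Jensen's inequality, the interval contributes at least $1/32$ to the integral. This proves (6). $\square$

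### A.4 Proposition 2

*Proof.* Apply Lemma 1 to $\Phi(w)=\|w\|^2/(2U)$ with $1\le U\le S$. By (T2),

$$\|w_b\|^2\ge\frac7{64}\sum_{-1\le t<b:\ \Delta(t,b)\le U/2}e_t^2.$$

Since $\|g_b\|\ge\|w_b\|/(2U)$, Equation (5) gives

$$\sum_b\frac{\eta_b^2}{U^2}\sum_{-1\le t<b:\ \Delta(t,b)\le U/2}e_t^2\le40.\tag{7}$$

Let $J=\lfloor\frac13\log_2(S/T)\rfloor$. If $J<10$ or $r\le2^{-J}$, the proposition follows from (3) and (4).

Otherwise, declare $b$ open if $\eta_b\ge2^{J+5}$ and $\tau_b\ge2^J$, and set $\omega_b=2^J$. If $\tau_b<2^J$, the term $t=-1$ of (7) with $U=2^{J+1}$ shows that $\eta_b\le13\cdot4^J$. The steps that are not open thus have total length at most $13\cdot4^JT\le S/2$.

Put $G_1(t)=\max_bW(t,b)$. Lemma 2 gives $\sum_t\eta_tG_1(t)\ge JS/1280$. Links have at most $J+1$ different scales, so (7) gives $\sum_te_t^2G_1(t)^2\le40(J+1)$. By Cauchy–Schwarz, $B\ge cJS^2$, and (3) completes the proof. $\square$

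### A.5 The hard function and Lemma 3

From here through A.7, assume that $T\le K^{1-\gamma}$ and that $K$ is large in terms of $\gamma$. In particular, $T\le S$. Set

$$D=S^{\gamma/11},\qquad\beta=\gamma/44,\qquad\phi(u)=(1+u/\delta)^\beta.$$

On $[0,2]$, the function $\phi$ is concave with values in $[1,D]$. Therefore

$$\psi(q,z)=\min_{0\le u\le2}\Bigl[\frac{q^2}{2D\phi(u)}+\frac12(u-z)_+^2\Bigr]$$

is convex, and it is nondecreasing in $q\ge0$.

Fix $1\le n\le\log_2S$ and scales $U_1,\dots,U_n\in[D^9,S]$. Split $w$ into scalars $x_1,\dots,x_n,v_1,\dots,v_{n-1}$ and a remaining block $y$. Write $v_0=\|y\|$ and define

$$\Phi(w)=\sum_{j=1}^n\Bigl[\frac{(x_j)_+^2}{2U_j}+D^{-2}\psi\bigl((v_{j-1})_+,x_j\bigr)\Bigr]+\sum_{j=1}^{n-1}\psi\bigl((x_j)_-,v_j\bigr).$$

A long step throws a positive $x_j$ below zero. Its return raises $v_j$, whose slower return raises $x_{j+1}$. The delay lets $x_{j+1}$ recover if the same step threw it as well.

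The function $\Phi$ satisfies the hypotheses of Lemma 1:

- It is convex and vanishes at zero. With the variables $u$ frozen, it is separable and 2-smooth.
- The bound $\psi(q,z)\ge q^2/(2D^2)+z_-^2/2$ gives quadratic growth.
- For $s\in[0,1]$ we have $\phi(su)\ge s^\beta\phi(u)$. So $\Phi(sw)\le s^{2-\beta}\Phi(w)$, and hence $\langle\nabla\Phi(w),w\rangle\ge(2-\beta)\Phi(w)$.

Start with $\|y\|=r$ and all scalars zero. Fix a typical run from Lemma 1, with $y$ included in (T2) and all scalars in (T3).

**Forces.** A force is a contribution to $-g_t$. We call each $\psi$-term a *coupling*. It has a strength $\lambda\in\{1,D^{-2}\}$, a source $q$ and a receiver $z$.

At a given time, let $u$ be a minimizer in $\psi(q/a,z/a)$, and put

$$k=\frac1{aD\phi(u)}\in\Bigl[\frac1{2D^2},\frac1D\Bigr],\qquad p=(u-z/a)_+.$$

The coupling pulls its source toward zero with force $\lambda kq$ and pushes its receiver up with force $\lambda p$.

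Let $P=\beta kq^2/(2a(u+\delta))$. Optimality of $u$ gives $p\ge P$ if $u<2$, and $p\le P$ if $u>0$. In particular, $pu\le kq^2/(2a)$. Considering the two signs of $z$, we obtain

$$z_-/2\le p\le z_-+\sqrt k\,q,\qquad pz\le kq^2.\tag{8}$$

For $\delta\le\ell\le1$, the cases $u\ge2\ell$ and $u<2\ell$ give

$$z\le\ell\quad\Longrightarrow\quad p\ge\min\Bigl(\ell,\frac{\beta kq^2}{12\ell}\Bigr).\tag{9}$$

**Gradient bounds.** At every time,

$$(x_j)_-\le5D^5\|g\|\quad(1\le j<n),\qquad(v_j)_+\le5D^5\|g\|\quad(0\le j<n).\tag{10}$$

Indeed, all forces on a negative $x_j$ point up, so its coupling to $v_j$ has $kq\le\|g\|$. This gives the first bound. By (8), the upward force on a positive $v_j$ is then at most $\sqrt k\,q\le\sqrt2D\|g\|$. The downward force is at least $v_j/(2D^4)$, which gives the second bound. The block $y$ feels only its inward force.

We also have

$$\frac{(x_j)_+}{U_j}>\frac{10\|g\|}D\quad\Longrightarrow\quad g^{x_j}\ge\frac{x_j}{4U_j},\tag{11}$$

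where $g^{x_j}$ is the $x_j$-component of $g$. The premise, (10) and $U_j\ge D^9$ imply $x_j^2\ge4U_j(v_{j-1})_+^2/D^3$. By (8), the upward force on $x_j$ is then at most $x_j/(4U_j)$, while the downward force is at least $x_j/(2U_j)$. This proves (11). Whether or not the premise holds, $(x_j)_+/U_j\le4\|g\|$.

**Discharges.** An interval $I$ of steps is a *discharge of size $Q$* for a coupling if

$$q_s\ge Q/2\ \text{ for all }s\in I,\qquad\sum_{s\in I}\eta_s\lambda k_s\ge\frac1{40}.$$

Since $\Phi(w_s/a_s)\ge\lambda k_sq_s^2/4$, a discharge satisfies

$$Q^2\le640\sum_{s\in I}\eta_s\Phi(w_s/a_s).\tag{12}$$

We find discharges using the following observation.

**(D)** Suppose that $q_{s_0}\ge Q\ge8\delta$ and that $q_{s_1}<Q/2$ for some $s_1>s_0$. Suppose that, at times in $[s_0,s_1)$ with $q\ge Q/2$, the total force reducing $q$ is at most $5\lambda kq$. Then $[s_0,s_1)$ contains a discharge of size $Q$.

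To see this, take the steps from $s_0$ until $q$ first falls below $Q/2$. If their sum of $\eta_s\lambda k_s$ were below $1/40$, then (T2) or (T3) would leave $q\ge(7/8)^2Q-\delta>Q/2$, a contradiction. The force condition always holds for the sources $(v_j)_+$.

**Lemma 3** (Squared sizes add). *Suppose that, on an interval $\mathcal I$ of steps, the receiver of a coupling satisfies*

$$z_{s+1}\ge z_s+\eta_s\bigl(\tfrac12\lambda p_s-\mu(z_s)_+\bigr)-|\xi_s^z|,\qquad\mu\ge0,\quad\mu\sum_{s\in\mathcal I}\eta_s\le\tfrac12,$$

*where $\xi_s^z$ is its noise. Suppose that $\mathcal I$ contains disjoint discharges of this coupling with sizes $Q_i$, and that*

$$\ell=10^{-3}\Bigl(\beta\sum_iQ_i^2\Bigr)^{1/2}\ge12T\delta.$$

*Then $z\ge\ell/4$ after the last step of $\mathcal I$.*

*Proof.* By (5) and (12), $\ell\le1$. Call a step *blocked* if $z_s<-2\delta$ and $\eta_s\lambda<8$, and *free* otherwise. By (8),

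$$(z_{s+1})_-\le(1-\eta_s\lambda/4)_+(z_s)_-+|\xi_s^z|.$$

Initially $z_-\le1$, so the blocked steps have $\sum\eta_s\lambda\le4\ln(1/\delta)+8$. As $k_s\le1/D$, they contribute at most $1/80$ to $\sum\eta_s\lambda k_s$.

Every step of $\mathcal I$ satisfies

$$(z_{s+1})_+\ge(1-\mu\eta_s)(z_s)_++\tfrac14\eta_s\lambda p_s\mathbf 1[s\text{ is free}]-3\delta.\tag{13}$$

This is immediate for blocked steps and for steps with $z_s\ge-2\delta$. For the others, $\frac14\eta_s\lambda p_s\ge(z_s)_-$ by (8), so half of the upward term cancels the negative part.

If $z_s>\ell$ for some $s\in\mathcal I$, then (13) leaves $z\ge\ell/2-3T\delta\ge\ell/4$ at the end. Otherwise (9) applies throughout, and

$$\sum_{s\text{ free}}\eta_s\lambda p_s\ge\frac1{80}\sum_i\min\Bigl(D\ell,\frac{\beta Q_i^2}{48\ell}\Bigr)\ge\frac\ell{80}\min\Bigl(D,\frac{10^6}{48}\Bigr)\ge8\ell.$$

Then (13) leaves $z\ge\ell-3T\delta\ge\ell/4$. $\square$

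### A.6 Lemma 4

Call an index $t$ *long* if $t=-1$ or $\eta_t\ge D^9$. For $\mathbf U=(U_1,\dots,U_n)$, a *$\mathbf U$-chain* is a sequence of long indices $t_0<\dots<t_n$ with

$$\Delta(t_{j-1},t_j)\le U_j/2,\qquad\eta_{t_j}\ge8U_j\qquad(1\le j\le n).$$

Its *gain* is $\prod_{j\ge1}\eta_{t_j}/U_j$. Each element determines the rest of the chain, since $t_j$ is the first step after $t_{j-1}$ of length at least $8U_j$.

Put $\Gamma=D^{1/3}$. Let $G_{\mathbf U}(t)$ be the gain of the chain starting at $t$ if that chain exists and its gain is at most $\Gamma$. Otherwise let $G_{\mathbf U}(t)=0$.

**Lemma 4.** *There is an absolute constant $C_1$ such that, for all $1\le n\le\log_2S$ and $\mathbf U\in[D^9,S]^n$,*

$$\sum_{t\ge-1}e_t^2G_{\mathbf U}(t)^2\le(C_1/\gamma^2)^n.$$

*Proof.* Use the run from A.5. Define

$$A_0(t)=e_t,\qquad A_j(t)=\eta_t\,(x_j(t))_+/U_j\quad(j\ge1).$$

For a long index $t$ followed by a next long index $t'$, put

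$$E(t)=\eta_t^2\|g_t\|^2+\eta_{t'}^2\|g_{t'}\|^2+\sum_{t<s<t'}\eta_s\Phi(w_s/a_s)+\frac1S,$$

omitting the first term if $t=-1$. By (5), $\sum_tE(t)\le5$.

Let $\mathcal T_j$ be the set of indices that occur as $t_j$ in a chain of gain at most $\Gamma$. For $j<n$, call $t\in\mathcal T_j$ *significant* if $A_j(t)^2\ge D^{-3/4}E(t)$.

*Step 1: a significant index produces a discharge.* Let $t\in\mathcal T_j$ be significant, and write $A=A_j(t)$. We show that the steps strictly between $t$ and $t'$ contain a discharge of size at least $c\sqrt\beta A$ for the coupling from $v_j$ to $x_{j+1}$.

Below, $o(A)$ refers to $S\to\infty$ with $\gamma$ fixed, uniformly in everything else. Since $A\ge1/S$, we have $T\delta=o(A)$. By (10), every source at time $t'$ is at most $5D^{-4}\sqrt{E(t)}=o(A)$. In view of (D), it suffices to find a time in $(t,t']$ at which $v_j\ge c\sqrt\beta A$.

For $j=0$, we have $v_0(t+1)\ge A/2$ by (T2) or by the initialization.

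Let $j\ge1$. Significance implies the premise of (11). Since $\eta_t\ge8U_j$,

$$x_j(t+1)\le A/8-A/4+\delta\le-Q,\qquad Q=A/10.$$

We next bound the force that $v_{j-1}$ exerts on $x_j$. Let $V$ be the maximum of $(v_{j-1})_+$ over $(t,t']$. Either $V\le\max(8\delta,2(v_{j-1}(t'))_+)$, or (D) and (12) apply with size $V$. In both cases $V\le26\sqrt{E(t)}$, so $D^{-1/2}V=o(A)$.

Write $q=(x_j)_-$, and let $k$ refer to the coupling from $x_j$ to $v_j$. While $q\ge Q/2$, Equation (8) bounds the total upward force on $x_j$ by

$$kq+D^{-2}\bigl(q+D^{-1/2}V\bigr)\le kq+2D^{-2}q\le5kq.$$

By (D), this coupling has a discharge $I$ of size $Q$ between $t$ and $t'$.

Put $\ell=10^{-3}\sqrt\beta Q$. If $v_j>\ell$ at some time in $I$, we are done. Otherwise, (9) gives $p\ge k\ell\ge2D^{-3}\ell$ throughout $I$. The downward force on $v_j$ is at most $D^{-3}\ell$, so the net upward force is at least $p/2$. Lemma 3 with $\mu=0$ gives $v_j\ge\ell/4$ at the end of $I$. This completes Step 1.

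*Step 2: one level.* Let $b\in\mathcal T_{j+1}$, and let $\mathcal C\subseteq\mathcal T_j$ be the set of indices whose successor is $b$. The steps strictly between $\min\mathcal C$ and $b$ have total length at most $U_{j+1}/2$. They contain the discharges from Step 1 for all significant $t\in\mathcal C$. These discharges are disjoint, because they lie between different pairs of consecutive long indices.

Apply Lemma 3 to $x_{j+1}$ with $\mu=1/U_{j+1}$. We obtain

$$(x_{j+1}(b))_+^2\ge c\beta^2\sum_{t\in\mathcal C}\bigl(A_j(t)^2-D^{-3/4}E(t)\bigr).\tag{14}$$

Indices that are not significant contribute negative terms, so (14) also holds if none is significant.

*Step 3: all levels.* For $t\in\mathcal T_j$, let $H_j(t)=\prod_{i>j}\eta_{t_i}/U_i\le\Gamma$ be the gain of its continuation. Put

$$Z_j=\sum_{t\in\mathcal T_j}H_j(t)^2A_j(t)^2.$$

Multiply (14) by $(H_{j+1}(b)\eta_b/U_{j+1})^2$ and sum over $b$. This gives

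$$Z_{j+1}\ge c\beta^2\bigl(Z_j-5\Gamma^2D^{-3/4}\bigr)\ge c\beta^2(Z_j-1).$$

Since $A_n(t)\le4\eta_t\|g_t\|$, Equation (5) gives $Z_n\le16$. Iterating downward yields $Z_0\le(C_1/\gamma^2)^n$, which is the claim. $\square$

### A.7 Proposition 1

*Proof.* If $r<\Gamma^{-1/5}$, then (3) and (4) give $\rho/\rho_*\ge2c_0^2S^{2\gamma/165}$, which suffices. Assume that $r\ge\Gamma^{-1/5}$. For a large absolute constant $C_2$, set

$$J=\lceil C_2/\gamma^3\rceil,\qquad n=\Bigl\lfloor\frac{\log_2\Gamma}{4J}\Bigr\rfloor=\Bigl\lfloor\frac{\gamma\log_2S}{132J}\Bigr\rfloor.$$

*Step 1: steps much longer than their past.* Let $\nu_b=\eta_b/\max(\tau_b,D^9)$, and call $b$ a *jump* if $\nu_b>2^J$. We claim that

$$\prod_{b\text{ a jump}}\nu_b\le\Gamma^{1/2}.\tag{15}$$

Suppose not. If some jump has $\nu_b>\Gamma^{1/2}$, select it alone and lower its ratio to $\Gamma^{1/2}$. Otherwise, select jumps in order until their product first exceeds $\Gamma^{1/2}$. Either way, we obtain steps $b_1<\dots<b_l$ and numbers $\nu'_j\in[2^J,\nu_{b_j}]$ whose product lies in $[\Gamma^{1/2},\Gamma]$.

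With $U_j=2\eta_{b_j}/\nu'_j$, the sequence $-1,b_1,\dots,b_l$ is a chain of gain $\prod_j(\nu'_j/2)\le\Gamma$. Lemma 4 and $2^J\ge4C_1/\gamma^2$ imply $r^2\prod_j\nu'_j\le1$. This contradicts $r^2\Gamma^{1/2}>1$ and proves (15).

*Step 2: paths have large total weight.* Put $\omega_b=\min(2^{-J}\eta_b,\tau_b)$, and declare $b$ open if $\omega_b\ge2^JD^9$. Every link then has scale in $[D^9,S]$ and satisfies

$$\eta_b/U(t,b)\le2^J\max(2^J,\nu_b).$$

By (15), the product of these ratios along a path of at most $n$ links is at most $4^{Jn}\Gamma^{1/2}\le\Gamma$.

Let $G_0=1$ and $G_{j+1}(t)=\max_bW(t,b)G_j(b)$. Then $G_j\le\Gamma$ for $j\le n$.

A step that is not open has $\eta_b<4^JD^9$ or $\tau_b<2^JD^9$. By (15), its length is at most $\Gamma D^9$ in either case. Such steps contribute at most $T\Gamma^2D^9\le S/2$ to $\sum_t\eta_tG_j(t)$.

Put $m_j=\sum_{t\text{ open}}\eta_tG_j(t)$. We have $m_0\ge S/2$, and Lemma 2 gives $m_{j+1}\ge Jm_j/640-S/2$. By induction,

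$$m_n\ge\frac S2\Bigl(\frac J{1280}\Bigr)^n.\tag{16}$$

*Step 3: summing over scales.* A path of $n$ links from an open step is a $\mathbf U$-chain of gain at most $\Gamma$, where $\mathbf U$ lists the scales of its links. Along it, $\eta_{t_{j-1}}\ge U_{j-1}$ for $j\ge2$. Hence every open $t$ satisfies

$$G_n(t)^2\le\sum_{\mathbf U}\Pi(\mathbf U)\,G_{\mathbf U}(t)^2,\qquad\Pi(\mathbf U)=\prod_{j=2}^n\min\Bigl(1,\frac{U_j}{U_{j-1}}\Bigr)^{2/3},$$

where the $U_j$ range over the powers of two in $[D^9,S]$.

Let $\bar n=\log_2S$ and $\varepsilon=n/\bar n\le1/3$. Multiply $\Pi(\mathbf U)$ by $2^n(U_1/U_n)^\varepsilon\ge1$, and sum over $U_1$ and the successive ratios. This gives

$$\sum_{\mathbf U}\Pi(\mathbf U)\le2^n(\bar n+1)\Bigl(\sum_{i\ge0}2^{-\varepsilon i}+\sum_{i\ge1}2^{-i/3}\Bigr)^{n-1}\le(\bar n+1)\Bigl(\frac{CJ}\gamma\Bigr)^n.$$

By Cauchy–Schwarz and Lemma 4,

$$m_n^2\le B\sum_{t\text{ open}}e_t^2G_n(t)^2\le B\,(\bar n+1)\Bigl(\frac{CJ}{\gamma^3}\Bigr)^n.$$

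Together with (16), this yields

$$\frac B{S^2}\ge\frac{(c\gamma^3J)^n}{4(\bar n+1)},$$

where $c$ does not depend on $C_2$. Choose $C_2$ so that $c\gamma^3J\ge2$. Since $n=\Omega(\gamma^4\log S)$ and $r<1$, Equation (3) proves the proposition for $K\ge K_0(\gamma)$. $\square$

### A.8 Proposition 3

*Proof.* Rescale the losses so that $M=1/2$. Let $\varrho=1+\sqrt2$. The silver block of level 0 is empty. The block of level $k+1$ consists of two blocks of level $k$ separated by a step $1+\varrho^{k-1}$. Level $k$ has $m=2^k-1$ steps, each at least 1, with sum $A=\varrho^k-1$.

We use the following inequality of Zhang & Jiang (2024, Definition 2.7, Example 2.10 and Theorem 3.1). Let $(x_i,g_i,f_i)_{i=0}^m$ be the points, gradients and values of noise-free descent with this block on a convex 1-smooth function that has a minimizer. Put $\ell_i(z)=f_i+\langle g_i,z-x_i\rangle+\frac12\|g_i\|^2$. Then

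$$\sum_{i<m}\eta_i\ell_i(z)+\tfrac12\|x_0-z\|^2-\tfrac12\|x_m-z\|^2\ge Af_m+\tfrac{A(A+1)}2\|g_m\|^2.\tag{17}$$

They state this with $z$ a minimizer, but the left side does not depend on $z$.

By Taylor et al. (2017), finitely many triples come from a convex 1-smooth function whenever

$$Q_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ge0\quad\text{for all }i,j.$$

One such function with a minimizer is the Moreau envelope of the maximum of the $\ell_i$ and the constant $\min_i(f_i-\frac12\|g_i\|^2)$.

*One noisy block.* Now let $(x_i,g_i,f_i)$ come from (1) on $F$, with $d\sigma_t^2=s^2$ throughout the block. Define

$$n_i=-\sum_{l<i}\eta_l\zeta_l,\qquad\nu=\max_i\|n_i\|,\qquad\hat x_i=x_i-n_i,\qquad\hat f_i=f_i-\langle g_i,n_i\rangle.$$

Then $\mathbb E\nu^2\le A^2s^2$. The triples $(\hat x_i,g_i,\hat f_i)$ obey the noise-free recursion. As in the shifted-point argument of Devolder et al. (2014), $\frac12$-smoothness gives

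$$\hat Q_{ij}\ge\tfrac12\|g_i-g_j\|^2-\langle g_i-g_j,n_i\rangle\ge-\nu^2/2.$$

To remove this deficit, append a coordinate that follows noise-free descent on $y^2/(4A)$ from $y_0=8A^{3/2}\nu$. For $i\ne j$ we have $|y_i-y_j|\ge y_0/(4A)$. The new coordinate therefore adds at least $y_0^2/(128A^3)=\nu^2/2$ to $\hat Q_{ij}$. Applying (17) to the enlarged triples, with the last coordinate of $z$ equal to zero, shows that the hatted triples satisfy (17) up to an error $y_0^2/2=32A^3\nu^2$.

Let $u$ be any point determined before the block, and take $z=u^+=u-\nabla F(u)$. The hats do not change $\ell_i$. Conditionally on the past,

$$\begin{aligned}
\ell_i(u^+)&\le F(u)-\tfrac12\|\nabla F(u)\|^2-\tfrac12\|g_i-\nabla F(u)\|^2,\\
\hat f_m+\tfrac12\|g_m\|^2&\ge f_m-\nu^2/2,\\
\mathbb E\langle n_m,\hat x_m-u^+\rangle&=-\sum_{i<m}\eta_i\,\mathbb E\langle n_m,g_i-\nabla F(u)\rangle\le\tfrac12\sum_{i<m}\eta_i\,\mathbb E\|g_i-\nabla F(u)\|^2+\tfrac A2\mathbb E\nu^2.
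\end{aligned}$$

The first line uses $\frac12$-smoothness, and the third uses $\mathbb En_m=0$. Substituting $x_m=\hat x_m+n_m$ gives

$$A\,\mathbb E[F(x_m)-F(u)]+\tfrac A2\|\nabla F(u)\|^2+\tfrac12\mathbb E\|x_m-u^+\|^2\le\tfrac12\|x_0-u^+\|^2+34A^5s^2.\tag{18}$$

*The schedule.* Run $P$ blocks with noise levels $s_1,\dots,s_P$, and let $q_i$ be the expected excess risk after block $i$. Telescope (18), first with $u=\theta^*$ and then with $u$ the end of block $P-l$. Since $A\ge1$,

$$\sum_iq_i\le\frac{R^2}{2A}+34A^4\sum_is_i^2,\qquad\sum_{i>P-l}(q_i-q_{P-l})\le34A^4\sum_{i>P-l}s_i^2.$$

The suffix-averaging identity behind the analysis of Shamir & Zhang (2013) now gives

$$q_P=\frac1P\sum_iq_i+\sum_{l=1}^{P-1}\frac1{l(l+1)}\sum_{i>P-l}(q_i-q_{P-l})\le\frac{R^2}{2AP}+34A^4\sum_i\frac{s_i^2}{P-i+1}.$$

Choose

$$k=\max\Bigl(1,\Bigl\lfloor\frac\gamma{\gamma_0}\log_\varrho K\Bigr\rfloor\Bigr),\qquad P=\Bigl\lceil\frac{R^2}{A\alpha}\Bigr\rceil,\qquad s_i^2=\frac\alpha{136A^4}\sqrt{\frac{P-i+1}P}.$$

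Since $\sum_{l\le P}l^{-1/2}\le2\sqrt P$, we get $q_P\le\alpha$. Moreover $m\le A\le K$, so $AP\le2R^2/\alpha=4K$. Hence

$$T=mP\le C(2/\varrho)^kK\le CK^{1-\gamma},\qquad\frac\rho{\rho_*}=\frac{2\alpha^2m}{R^2}\sum_i\frac1{s_i^2}\le1088A^4\le CK^{19\gamma},$$

where the last inequality uses $4/\gamma_0<19$. $\square$
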